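\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\one}{\mathbf 1}
\newcommand{\sa}{\mathsf a}
\newcommand{\sfb}{\mathsf b}
\newcommand{\nn}[1]{\llbracket #1\rrbracket}

\title{Functional Stein Bounds at the One-Point Rate:\\ A Trilinear Grothendieck Inequality and Horizon-Free\\ Scaling Limits for Stochastic Iterative Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

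\begin{document}
\maketitle

\begin{abstract}
Stein's method for processes measures approximation error through smooth functionals of the whole path. The standard bounds sum, over the random inputs, the cube of the largest effect that each input has anywhere on the path. They therefore grow at least linearly with the length of the path. We show that the supremum over time can be moved outside the sum. For any process that is a function of independent variables, we bound the distance to the matching Gaussian process in Barbour's metric by second-order Poincar\'e quantities computed at one time point at a time. The number of time points enters only through a logarithmic correction, and the dimension does not enter. The proof rests on a new trilinear Grothendieck inequality and on an interpolation that evaluates all Taylor remainders at a common point. We then answer two questions of Wang, Kasprzak, Negrea, Bourguin and Huggins on the Ornstein--Uhlenbeck approximation of stochastic gradient descent and stochastic gradient Langevin dynamics. Their univariate bound grows like $m^6$ in the number of epochs $m$, and they suggested that the truth is about linear. With $n$ observations and a fixed batch size, we prove the optimal bound $Cn^{-1/2}$ in any dimension, with no growth in $m$, for all $m\le\exp(cn/\log n)$. An exponential restriction on $m$ is necessary in general. None is needed for stochastic gradient descent with strongly convex losses.
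\end{abstract}

\section{Introduction}

Let $F_1,\dots,F_n$ be vector fields on $\R^d$, one for each observation, and suppose that we seek a zero $\theta_\star$ of their average $F$. Usually $F_i$ is the gradient of a log-likelihood, or minus the gradient of a loss. Fix a step size $h$, a batch size $b$ and an inverse temperature $\beta\in(0,\infty]$. Stochastic gradient Langevin dynamics is the recursion
\begin{equation}\label{eq:sgld}
\theta_{k+1}=\theta_k+\frac hb\sum_{j=1}^bF_{I(k,j)}(\theta_k)+\sqrt{\frac{2h}{\beta}}\,\xi_k .
\end{equation}
The indices $I(k,j)$ are uniform on $\{1,\dots,n\}$, the $\xi_k$ are standard Gaussian, and all are independent. The case $\beta=\infty$ is stochastic gradient descent (SGD). We write SG(L)D for both.

We take $\theta_0=\theta_\star=0$. A run of $\alpha$ iterations, magnified by a factor $w$, gives the path $Y_t=w\theta_{\lfloor\alpha t\rfloor}$, $t\in[0,1]$. Its scaling limit is the Ornstein--Uhlenbeck (OU) process
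\begin{equation}\label{eq:ou}
dZ_t=-\alpha h\Sigma Z_t\,dt+w\Big(\frac{\alpha h^2}{b}\Omega+\frac{2\alpha h}{\beta}I\Big)^{1/2}dB_t,\qquad Z_0=0,
\end{equation}
where $\Sigma=-\nabla F(0)$, $\Omega=n^{-1}\sum_iF_i(0)F_i(0)^\top$ and $B$ is a Brownian motion. A sampler is run for many relaxation times. To use \eqref{eq:ou} as a model of the run, one needs to know how the error accumulates.

\subsection{Related Work}

Weak convergence of $Y$ to $Z$ is classical \citep{KY}. \citet{Negrea} established it in the statistical scaling
\begin{equation}\label{eq:stat}
h=2w_1b/n,\qquad \beta=n/w_2,\qquad \alpha=mn/b,\qquad w=\sqrt n,
\end{equation}
where $m$ is the number of epochs and $w_1,w_2$ are tuning constants. \citet{Wang} made the convergence quantitative in the metric $d_M$ of \citet{Barbour}, using the exchangeable-pair theorem of \citet{DK}. For $d=1$ and $m\le c\sqrt n$ they proved
\begin{equation}\label{eq:wang}
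d_M(Y,Z)\le C\sqrt{\frac{m^6b\{\log(n/b)+m^6\}}{n}} .
\end{equation}
They asked for the correct dependence on $m$, suggesting that it is linear or nearly so. They also left open the case $d>1$, in which the gradient steps do not commute.

More recently, \citet{KW} coupled multivariate SGD with an OU process on a fixed horizon and in fixed dimension. Under $p$ moments their error is of order $h^{1/2-1/p}\log^{1/p}(1/h)+\sqrt h\log(1/h)$ in probability. Bounds for one-time marginals appear in \citet{Haque} and \citet{Seo}.

Linear growth in $m$ is built into the existing functional Stein bounds. For a sum of independent processes $X_i$ they contain the Lyapunov sum $\sum_i\E\sup_t|X_i(t)|^3$. The corresponding exchangeable-pair term for SG(L)D has order $m\sqrt{b/n}$. \citet{CCK} moved the supremum outside the sum for one special functional, a smoothed maximum, by using the explicit form of its derivatives. We know of no such result for general smooth functionals.

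\subsection{Our Contribution}

Our main result, Theorem~\ref{thm:general}, moves the supremum outside the sum for every functional in Barbour's class, and for nonlinear functions of independent inputs. For centered independent summands with $|X_i(t)|\le\delta$ and $\sum_i\E|X_i(t)|^2\le\sigma^2$ at each of $N$ time points, it reads
\[
d_M\le C\big(\delta\sigma^2+\delta^3\log N\log\log N\big)
\]
for large $N$. The first term is the usual bound at a \emph{single} time point. Thus the whole process satisfies the central limit theorem at the one-point rate until $\log N$ is nearly $\sigma^2/\delta^2$.

For SG(L)D, Theorem~\ref{thm:sgd} replaces the right side of \eqref{eq:wang} by $C\sqrt{b/n}$. It holds in every dimension, for exponentially many epochs, and with no convexity or commutativity assumption on the individual observations.

Our hypotheses use first and second resampling differences, as in the real-valued theory of \citet{Cha08,Cha09} and \citet{LRP}. Two ingredients are new. One is a trilinear Grothendieck inequality with a Berry--Esseen gain (Theorem~\ref{thm:tri}). The other is an interpolation that allows this inequality to be applied to nonlinear functionals.

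\subsection{Paper Structure}

Section~\ref{sec:approach} states the general bound and explains the method. Section~\ref{sec:sgd} gives the results for SG(L)D. Section~\ref{sec:groth} proves the Grothendieck inequalities and a comparison bound for Gaussian processes. Section~\ref{sec:impl} draws three consequences, and Section~\ref{sec:proof} proves the general bound. The appendices contain the calculations specific to SG(L)D.

\section{Approach}\label{sec:approach}

\subsection{Test Functions}

Write $|\cdot|$ for the Euclidean norm, $\|x\|=\sup_t|x(t)|$ for the norm of a path, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Multilinear forms carry their operator norms. For a twice Fr\'echet differentiable functional $g$, set
\[
\|g\|_M=\sup_x\frac{|g(x)|}{1+\|x\|^3}+\sup_x\frac{\|Dg(x)\|}{1+\|x\|^2}+\sup_x\frac{\|D^2g(x)\|}{1+\|x\|}+\operatorname{Lip}(D^2g).
\]
Barbour's metric is $d_M(X,X')=\sup\{|\E g(X)-\E g(X')|:\|g\|_M\le1\}$.

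Step functions on a fixed grid form a space $\X=(\R^d)^T$ with $T$ finite, and we mostly work there. For a square-integrable $X$ in $\X$, let $\mathcal G(X)$ be a Gaussian vector with the same mean and covariance, and put $|X|_*=\max_t\|X(t)\|_2$.

\subsection{Exchangeable Pairs and the General Bound}

Let $\omega=(\omega_1,\dots,\omega_p)$ have independent coordinates, and let $W=\Phi(\omega)\in\X$ satisfy $\E\|W\|^3<\infty$. Given an independent copy $\omega'$, let $W^i$ be obtained by replacing $\omega_i$ with $\omega_i'$, and $W^{ij}$ by replacing both $\omega_i$ and $\omega_j$. Each $(W,W^i)$ is an exchangeable pair. Put
\[
\Delta_i=W-W^i,\qquad \Delta^{(2)}_{ij}=W-W^i-W^j+W^{ij}\quad(i\ne j),\qquad \Delta^{(2)}_{ii}=0 .
\]
Choose any partition of $T$ into $N$ blocks $T_\nu$, and write $|x|_\nu=\max_{t\in T_\nu}|x(t)|$. The main case is the partition into singletons. For a family $x=(x_i)$ and an array $A=(A_{ij})$ in $\X$, define
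\begin{align*}
\nn{x}_2&=\max_\nu\Big(\sum_i|x_i|_\nu^2\Big)^{1/2},&\nn{x}_\infty&=\max_i\|x_i\|,\\
\nn{A}_2&=\max_\nu\Big(\sum_{i,j}|A_{ij}|_\nu^2\Big)^{1/2},&\nn{A}_\infty&=\max_{\nu,j}\Big(\sum_i|A_{ij}|_\nu^2\Big)^{1/2}.
\end{align*}
For $r\in\{2,\infty\}$, let $\sa_r=\|\nn{\Delta}_r\|_3$ and $\sfb_r=\|\nn{\Delta^{(2)}}_r\|_3$. Finally, set
\[
\Lambda=\log(3N)\log\{1+4\log(3N)\},\qquad \hat\sa=\sa_2+\sqrt\Lambda\,\sa_\infty,\qquad\hat\sfb=\sfb_2+\sqrt\Lambda\,\sfb_\infty .
\]

\begin{theorem}[Functional bound at the one-point rate]\label{thm:general}
There is an absolute constant $C$ such that every $g:\X\to\R$ with $\operatorname{Lip}(D^2g)\le1$ satisfies
\[
|\E g(W)-\E g(\mathcal G(W))|\le C\big\{\sa_\infty\hat\sa^2+(\sa_2+\sfb_2)\,\hat\sa\,\hat\sfb\big\}.
\]
\end{theorem}

The theorem requires no regression condition and no structure on the covariance. The bound does not involve the solution of a Stein equation.

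\subsection{The Two Ingredients}

Taylor expansion produces sums $\sum_iD^3g[\Delta_i,\Delta_i,\Delta_i]$. Bounding the terms one by one allows $g$ to spend its whole third derivative on each input. The next inequality says that a single trilinear form cannot do so.

\begin{theorem}[Trilinear inequality]\label{thm:tri}
Let $\mathcal B$ be a trilinear form on $\X$. Suppose that the finite families $x,y,z$ each have $\nn{\cdot}_2\le\sigma$ and $\nn{\cdot}_\infty\le\delta$. Then, for an absolute constant $C$,
\[
\sum_i|\mathcal B[x_i,y_i,z_i]|\le C\|\mathcal B\|\,\delta\sigma^2 .
\]
\end{theorem}

\begin{remark}[Comparison with known inequalities]
The theorem of \citet{Blei} and \citet{Tonge} gives $\sigma^3$, which does not vanish in a central limit regime. The naive trilinear extension of Grothendieck's inequality is false \citep{Var}, and $\delta\sigma^2$ cannot be replaced by a product of pointwise $\ell^3$ norms. Indeed, let $d=1$, $T=\{1,\dots,p\}\cup\{\pm1\}^p$ and $\mathcal B[x,y,z]=\sum_ix(i)\hat y(i)\hat z(i)$, where $\hat y(i)$ is the coefficient of the $i$th Rademacher function $r_i$. Then $\|\mathcal B\|\le1$. The families $x_i=\one_{\{i\}}$ and $y_i=z_i=p^{-1/3}r_i$ have pointwise $\ell^3$ norms at most one, but the sum is $p^{1/3}$.
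\end{remark}

A second difficulty is that the $i$th Taylor remainder evaluates $D^3g$ at a point that depends on $i$. Since $D^3g$ has no modulus of continuity, these are unrelated trilinear forms. We avoid this by fading the inputs out independently. At each stage a random fraction of them is partly faded. Conditioning on input $i$ being one of these reproduces its Taylor remainder, so all remainders are evaluated at the same random point.

\section{Functional Error Bounds for Stochastic Iterative Algorithms over Many Epochs}\label{sec:sgd}

\subsection{Assumptions}

Fix $0<\mu\le L$ with $L\ge1$.

\begin{assumption}[Local stability]\label{as:1}
$\langle v,\Sigma v\rangle\ge\mu|v|^2$ for all $v\in\R^d$.
\end{assumption}
\begin{assumption}[Local smoothness]\label{as:2}
For each $i$, $|F_i(0)|\le L$. On the unit ball, $\nabla F_i$ is bounded by $L$ and is $L$-Lipschitz, both in operator norm.
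\end{assumption}
\begin{assumption}[No explosion]\label{as:3}
$\max_{k\le\alpha}\|\theta_k\|_6\le L$.
\end{assumption}

\begin{remark}[Assumptions]
The matrices $\nabla F_i$ need not commute, be symmetric, or have a sign. Assumption~\ref{as:3} asks only for bounded moments, whereas \citet{Wang} assume moments of the correct small order. Unlike them, we assume explicitly that $\Sigma$ is nondegenerate. Some such condition is needed: if the $F_i$ are constant and skewed, then $\E Y_1^3$ grows linearly in $m$.
\end{remark}

\subsection{Error Bounds}

Let $\mathcal Z_t=Z_{\lfloor\alpha t\rfloor/\alpha}$ be the OU process observed at the iteration times, and set
\[
\varepsilon=\sqrt{h/b+d/\beta},\qquad\kappa=h+d/\beta .
\]

\begin{theorem}\label{thm:sgd}
There are $c,C>0$, depending only on $\mu$ and $L$, with the following property. Suppose that $\kappa\le c$, that $w\le L/\varepsilon$, and that one of the following holds.
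\begin{enumerate}
\item[(a)] Assumptions \ref{as:1}--\ref{as:3} hold and $\log(\alpha b/h)\le c/\{\kappa\log(1/\kappa)\}$.
\item[(b)] $\beta=\infty$, Assumption~\ref{as:2} holds on all of $\R^d$, and $\langle v,\nabla F_i(\theta)v\rangle\le-\mu|v|^2$ for all $i,\theta,v$. The number of iterations $\alpha$ is arbitrary.
\end{enumerate}
Then
\[
d_M(Y,\mathcal Z)\le C(\varepsilon+h),\qquad d_M(Y,Z)\le C(\varepsilon+\sqrt h).
\]
\end{theorem}

\begin{remark}[Statistical setting]
Under \eqref{eq:stat} we have $\varepsilon^2=(2w_1+dw_2)/n$. The two bounds become $C(n^{-1/2}+b/n)$ and $C\sqrt{b/n}$, where $C$ now also depends on $w_1$ and $dw_2$. The dimension enters only through $dw_2$, the total variance of the injected noise, and not at all for SGD. For fixed $b$, part (a) allows $m\le\exp(c'n/\log n)$ epochs.
\end{remark}

The rate $\varepsilon$ cannot be improved. For $b=1$ and $\beta=\infty$, the range of $\log\alpha$ in part (a) is optimal up to the factor $\log(1/\kappa)$.

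\begin{proposition}[Sharpness]\label{prop:sharp}
Let $d=1$, $\beta=\infty$ and $w=1/\varepsilon$, and let $h$ be small. The following hold with an absolute $c>0$, and also with $\mathcal Z$ in place of $Z$.
\begin{enumerate}
\item[(i)] For a fixed data set satisfying (b), $d_M(Y,Z)\ge c\varepsilon$ whenever $\alpha\ge1/h$.
\item[(ii)] For $b=1$ and a fixed data set satisfying Assumptions \ref{as:1}--\ref{as:3}, $d_M(Y,Z)\ge ch^{3/2}\log\alpha$ whenever $\log\alpha\ge16/h$.
\end{enumerate}
\end{proposition}

These two results are proved in Appendices \ref{app:sgd} and \ref{app:sharp}.

\section{Grothendieck Inequalities and an Error Bound for Gaussian Processes}\label{sec:groth}

Throughout this section the blocks are singletons. Other partitions only increase $\nn{\cdot}_2$.

\subsection{The Classical Inequalities}

For $d=1$, the next lemma combines Grothendieck's inequality with the theorem of \citet{Blei} and \citet{Tonge}; see \citet{Pisier} for a survey. We give the standard truncation proof to show that the constant does not depend on $d$.

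\begin{lemma}\label{lem:tonge}
There is an absolute $K\ge1$ such that bilinear and trilinear forms on $\X$ of norm at most one satisfy
\[
\Big|\sum_i\mathcal B[x_i,y_i]\Big|\le K\nn{x}_2\nn{y}_2,\qquad
\Big|\sum_{i,j}\mathcal B[x_i,y_j,A_{ij}]\Big|\le K\nn{x}_2\nn{y}_2\nn{A}_2 .
\]
\end{lemma}

\begin{proof}
Let $K_\X$ be the best trilinear constant for the given space. It is finite by expansion in coordinates and Cauchy--Schwarz. Let $\epsilon,\epsilon'$ be independent Rademacher vectors. Expansion in Walsh bases shows that arbitrary $\X$-valued functions satisfy
\begin{equation}\label{eq:walsh}
|\E\mathcal B[U(\epsilon),V(\epsilon'),Q(\epsilon,\epsilon')]|\le K_\X|U|_*|V|_*|Q|_* .
\end{equation}
Given $x,y,A$ of unit norm, take $U=\sum\epsilon_ix_i$, $V=\sum\epsilon_j'y_j$ and $Q=\sum\epsilon_i\epsilon_j'A_{ij}$. The expectation in \eqref{eq:walsh} is then the sum to be bounded.

In Hilbert space $\E|\sum\epsilon_iv_i|^4\le3(\sum|v_i|^2)^2$. Hence $U(t)$, $V(t)$ and $Q(t)$ have fourth moments at most $9$. Put $U^\flat(t)=U(t)\one\{|U(t)|\le18\}$, and likewise for $V$ and $Q$. Then $|U^\flat|_*\le1$ and $|U-U^\flat|_*\le1/6$, and similarly for the other two. Truncating the three arguments in turn and applying \eqref{eq:walsh} to the errors gives $K_\X\le18^3+K_\X/2$. The bilinear case is the same, with one Rademacher vector.
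\end{proof}

By orthonormal expansion, the bilinear inequality also says that $|\E\mathcal B[X,X']|\le K|X|_*|X'|_*$ for all square-integrable $X,X'$.

\subsection{Proof of the Trilinear Inequality}

We sample the indices so sparsely that a typical time point sees only a bounded amount of mass, and we damp the time points that see more. The damping is then undone in a Banach algebra. The products below are modelled on the Riesz products of \citet{Blei}, and the use of power series follows \citet{Krivine}.

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
Assume $\|\mathcal B\|\le1$ and $\sigma,\delta>0$. By changing the signs of the $x_i$, it suffices to bound the sum without absolute values.

\emph{Step 1: multipliers.} Let $\mathcal V$ be the space of functions $\phi:T^3\to\mathbb C$ with norm
\[
\|\phi\|_{\mathcal V}=\inf\Big\{\sum_l\|f_l\|_\infty\|f_l'\|_\infty\|f_l''\|_\infty:\ \phi=\sum_lf_l\otimes f_l'\otimes f_l''\Big\}.
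\]
It is a unital commutative Banach algebra under pointwise multiplication. For real $\phi$, define
\[
\mathcal B_\phi[x,y,z]=\sum_{r,s,t}\phi(r,s,t)\,\mathcal B[x\one_{\{r\}},y\one_{\{s\}},z\one_{\{t\}}].
\]
The real part of $f\otimes f'\otimes f''$ is a signed sum of four real product functions. Hence $\|\mathcal B_\phi\|\le4\|\phi\|_{\mathcal V}$.

Put $k=18K\sigma^2/\delta^2$ and $\rho_i(t)=\delta^{-2}\max\{|x_i(t)|,|y_i(t)|,|z_i(t)|\}^2$. Then $0\le\rho_i\le1$ and $\sum_i\rho_i(t)\le k/(6K)$. Define real functions $S_1,S_2,S_3\in\mathcal V$ by the polynomial identity
\[
\frac1k\sum_i\big\{(1+\lambda\rho_i(r))(1+\lambda\rho_i(s))(1+\lambda\rho_i(t))-1\big\}=\lambda S_1+\lambda^2S_2+\lambda^3S_3 .
\]
Clearly $\|S_1\|_{\mathcal V}\le1/2$. By the bilinear inequality with $d=1$ and duality, the matrix $\sum_i\rho_i(r)\rho_i(s)$ has projective norm at most $k/6$. Thus $\|S_2\|_{\mathcal V}\le1/2$.

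\emph{Step 2: $S_3$ is bounded.} Let $(i_l)$ be the points, with multiplicity, of a Poisson process on the index set with intensity $1/k$ at each index. For $\lambda=e^{\mathrm i\vartheta}$ with $2\pi/3\le\vartheta\le4\pi/3$, put
\[
f_\lambda(t)=\prod_l(1+\lambda\rho_{i_l}(t)).
\]
Since $|1+\lambda|\le1$, each factor is a convex combination of two points of the unit disc. So $|f_\lambda|\le1$. The Poisson generating functional gives
\begin{equation}\label{eq:gen}
\E f_\lambda\otimes f_\lambda\otimes f_\lambda=\exp(\lambda S_1+\lambda^2S_2+\lambda^3S_3),
\end{equation}
and the left side has norm at most one. Multiplying by $\exp(-\lambda S_1-\lambda^2S_2)$ yields $\|\exp(\lambda^3S_3)\|_{\mathcal V}\le e$. As $\lambda$ runs over its arc, $\lambda^3$ covers the whole unit circle. Cauchy's formula
\[
S_3=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm i\vartheta}\exp(e^{\mathrm i\vartheta}S_3)\,d\vartheta
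\]
therefore gives $\|S_3\|_{\mathcal V}\le e$. Consequently $\phi=\exp(S_1-S_2+S_3)$ has norm at most $e^{1+e}$. This function is the reciprocal of \eqref{eq:gen} at $\lambda=-1$.

\emph{Step 3: sampling.} Put
\[
\tilde x_l(t)=x_{i_l}(t)\prod_{l'\ne l}(1-\rho_{i_{l'}}(t)),
\]
and define $\tilde y_l,\tilde z_l$ in the same way. For every $t$,
\[
\sum_l|\tilde x_l(t)|^2\le\delta^2\sum_l\rho_{i_l}(t)\prod_{l'\ne l}(1-\rho_{i_{l'}}(t))\le\delta^2,
\]
because the last sum is the probability of exactly one success in independent trials. The same holds for $\tilde y$ and $\tilde z$. Lemma~\ref{lem:tonge} with a diagonal array gives
\[
\Big|\sum_l\mathcal B_\phi[\tilde x_l,\tilde y_l,\tilde z_l]\Big|\le4Ke^{1+e}\delta^3 .
\]
By the Mecke formula and \eqref{eq:gen} at $\lambda=-1$, the expectation of this sum is $k^{-1}\sum_i\mathcal B[x_i,y_i,z_i]$. Multiplying by $k$ proves the theorem with $C=72K^2e^{1+e}$.
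\end{proof}

\subsection{Error Bound for Gaussian Processes}

For Gaussian processes, a pointwise $L^2$ bound controls $d_M$. No maximal inequality is needed, although the test functions may grow like $\|x\|^3$.

\begin{theorem}\label{thm:gauss}
Let $X,X'$ be random elements of $\X$ on a common probability space, with $|X|_*,|X'|_*\le\sigma$. Then, for an absolute constant $C$,
\[
d_M(\mathcal G(X),\mathcal G(X'))\le C(1+\sigma)^2|X-X'|_* .
\]
\end{theorem}

\begin{proof}
Let $\|g\|_M\le1$, and let $G$ be any centered Gaussian with $|G|_*\le\sigma$. Put $g_s(x)=\E g(x+\sqrt sG)$ and $H=\sup_{s\le1}\|D^2g_s(0)\|<\infty$. Each $D^2g_s$ is $1$-Lipschitz. The heat equation and the bilinear inequality give
\begin{equation}\label{eq:heat}
|g_s(x)-g(x)|\le\tfrac12K\sigma^2(H+\|x\|),\qquad 0\le s\le1 .
\end{equation}
If $D^2f$ is $1$-Lipschitz and $\|v\|\le1$, Taylor's formula shows that
\[
f(rv)+f(-rv)-2f(0)-r^2D^2f(0)[v,v]\quad\text{and}\quad f(rv)-f(-rv)-2rDf(0)[v]
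\]
are both at most $r^3/3$ in absolute value.

Take $r=\sqrt{8K}(1+\sigma)$ and apply the first estimate to $g$ and $g_s$. Using \eqref{eq:heat}, and a factor $2$ for polarization, we obtain
\[
H\le2+4r/3+4K\sigma^2(H+r)/r^2\le2+4r/3+(H+r)/2 .
\]
Thus $H\le C(1+\sigma)$. The second estimate then gives $\|Dg_1(0)\|\le C(1+\sigma)^2$. Hence, for $\|x\|\le\sigma$,
\begin{equation}\label{eq:avg}
\|\E D^2g(x+G)\|\le C(1+\sigma),\qquad\|\E Dg(x+G)\|\le C(1+\sigma)^2 .
\end{equation}

By \eqref{eq:avg}, moving the mean linearly from $\E X$ to $\E X'$ changes the expectation of $g$ by at most $C(1+\sigma)^2|X-X'|_*$. Next interpolate the covariances linearly. Write $\bar X,\bar X'$ for the centered variables. The derivative along this path is
\[
\tfrac12\E\mathcal B[\bar X'-\bar X,\bar X'+\bar X],
\]
where $\mathcal B$ is an averaged Hessian as in \eqref{eq:avg}. By the bilinear inequality, its absolute value is at most $C(1+\sigma)\sigma|X-X'|_*$.
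\end{proof}

The constant does not depend on $T$. By refining grids, the bound extends to c\`adl\`ag Gaussian processes on a compact interval whose jumps lie in a fixed finite set. Their step approximations converge in $L^3$ for the supremum norm.

\section{Implications of the Error Bounds}\label{sec:impl}

\subsection{Sums of Independent Processes}

\begin{corollary}\label{cor:sum}
Let $W=\sum_iX_i$ be a sum of independent centered elements of $\X$, and let $N=|T|$. Suppose that $|X_i(t)|\le\delta$ and $\sum_i\E|X_i(t)|^2\le\sigma^2$ for all $i,t$. Then $d_M(W,\mathcal G(W))\le C(\delta\sigma^2+\delta^3\Lambda)$.
\end{corollary}

\begin{proof}
Here $\sfb_2=\sfb_\infty=0$ and $\sa_\infty\le2\delta$. The variable $S_t=\sum_i|\Delta_i(t)|^2/(4\delta^2)$ is a sum of independent $[0,1]$-valued terms, so $\E e^{S_t}\le e^{\sigma^2/\delta^2}$. A union bound gives $\sa_2^2\le C\{\sigma^2+\delta^2\log(3N)\}$. Apply Theorem~\ref{thm:general}.
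\end{proof}

For example, take the standardized histogram of $n$ points in $N$ equally likely cells. The Lyapunov sum has order $N^{3/2}/\sqrt n$. Corollary~\ref{cor:sum} gives $C\sqrt{N/n}$, the rate for a single cell, whenever $N\Lambda\le n$.

\subsection{Time-Uniform Bands}

Smooth functionals do not control all path events without further smoothing; see \citet{BRZ}. For boundary crossing, the cost is only polylogarithmic in the length of the run.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:sgd}, for all radii $r_0,\dots,r_\alpha$ and all $\eta\in(0,1]$,
\[
\PP\big(|Y_{k/\alpha}|\le r_k\ \forall k\big)\le\PP\big(|Z_{k/\alpha}|\le r_k+\eta\ \forall k\big)+\frac{C(\varepsilon+h)\log^2(3\alpha)}{\eta^3}.
\]
The same holds with $Y$ and $Z$ exchanged.
\end{corollary}

\begin{proof}
We smooth the maximum as in \citet{CCK}. Put $\lambda=4\log(3\alpha)/\eta$ and
\[
Q(x)=\frac1\lambda\log\sum_{k=0}^\alpha\exp\Big\{\lambda\Big(\sqrt{|x(k/\alpha)|^2+\eta^2/16}-r_k\Big)\Big\}.
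\]
Then $0\le Q(x)-\max_k(|x(k/\alpha)|-r_k)\le\eta/2$, and $\|D^jQ\|\le C\lambda^{j-1}$ for $j=1,2,3$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. The functional $g=\chi(Q/\eta)$ lies between the indicators of the two bands, and $\|g\|_M\le C\lambda^2/\eta$. Apply the bound on $d_M(Y,\mathcal Z)$.
\end{proof}

Under \eqref{eq:stat} with $b$ and $\eta$ fixed, the error vanishes for up to $\exp\{o(n^{1/4})\}$ epochs.

\subsection{Changing the Limiting Process}

\citet{Wang} also compare the OU process built from the sample with its population version. This step needs no dependence on the horizon either.

\begin{corollary}
Let $dX_s=-\Sigma X_s\,ds+S\,dB_s$ and $dX_s'=-\Sigma'X_s'\,ds+S'\,dB_s$ start at zero, with $\Sigma$ and $\Sigma'$ satisfying Assumption~\ref{as:1}. Put $\sigma=\max(\|S\|_{\rm HS},\|S'\|_{\rm HS})/\sqrt{2\mu}$. On every interval $[0,s_0]$, with an absolute constant $C$,
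\[
d_M(X,X')\le C(1+\sigma)^2\Big(\frac{\|S-S'\|_{\rm HS}}{\sqrt{2\mu}}+\frac{\sigma\|\Sigma-\Sigma'\|}{\mu}\Big).
\]
\end{corollary}

\begin{proof}
Variation of constants and It\^o's isometry bound $\|X_s\|_2$ and $\|X'_s\|_2$ by $\sigma$, and bound $\|X_s-X'_s\|_2$ by the last factor. Apply Theorem~\ref{thm:gauss}.
\end{proof}

\section{Proof of the General Functional Bound}\label{sec:proof}

In this section $C$ is absolute. After mollifying on the finite-dimensional space $\X$, we may assume that $g$ is smooth and $\|D^3g\|\le1$.

\subsection{Initial Decomposition}

Let $P_i$ be the law of $\omega_i$, and let $W=\sum_SW_S$ be the Hoeffding decomposition. For $u\in[0,1]^p$, put
\begin{equation}\label{eq:Wu}
W(u)=\int\Phi\;d\bigotimes_i\big(u_i\delta_{\omega_i}+(1-u_i)P_i\big)=\sum_SW_S\prod_{i\in S}u_i,\qquad x_i=\frac{\partial W(u)}{\partial u_i}.
\end{equation}
The vector $x_i$ does not depend on $u_i$ and has mean zero in $\omega_i$. When $u_i=0$, the vector $W(u)$ does not depend on $\omega_i$.

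For $s\in[0,1]$, put $q=2s(1-s)$. Let the $u_i$ be independent of each other and of $\omega$, with law
\[
\pi_s=(1-s)^2\delta_1+q\,\mathrm{Unif}(0,1)+s^2\delta_0 .
\]
The set $R=\{i:0<u_i<1\}$ contains each index independently with probability $q$. Put $\chi(s)=\E u_i^2$, and note that $|\chi'|\le2$. Let $G_s$ be an independent centered Gaussian with covariance $\sum_{S\ne\emptyset}(1-\chi^{|S|})\E W_S^{\otimes2}$. Define
\[
U=W(u)+G_s,\qquad f(s)=\E g(U),\qquad\Gamma=\sum_ix_i^{\otimes2}.
\]
Then $f$ is continuous, $f(0)=\E g(W)$ and $f(1)=\E g(\mathcal G(W))$. By orthogonality, $\E\Gamma=\sum_S|S|\chi^{|S|-1}\E W_S^{\otimes2}$. So the covariance of $G_s$ has derivative $-\chi'\,\E\Gamma$.

Let $H_i(v)=\E g(U|_{u_i=v})$ and $\dot\pi_s=\partial_s\pi_s$. For $0<s<1$, the product rule and Gaussian integration by parts give
\[
f'(s)=\sum_i\int H_i\,d\dot\pi_s-\frac{\chi'}2\langle\E D^2g(U),\E\Gamma\rangle .
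\]
The signed measure $\dot\pi_s$ has mass zero, second moment $\chi'$ and total variation at most $4$. Moreover $H_i'(0)=0$. Taylor expansion of $H_i$ and $H_i''$ at zero therefore gives
\[
\Big|\int H_i\,d\dot\pi_s-\frac{\chi'}2\int H_i''\,d\pi_s\Big|\le C\int_0^1|H_i'''(v)|\,dv .
\]
Now $\sum_i\int H_i''\,d\pi_s=\E\langle D^2g(U),\Gamma\rangle$, and $\pi_s$ has density $q$ on $(0,1)$. Writing $\mathcal B=D^3g(U)$, we obtain
\begin{equation}\label{eq:split}
|f'(s)|\le\frac Cq\,\E\sum_{i\in R}|\mathcal B[x_i,x_i,x_i]|+|\epsilon_{\rm cov}|,\qquad\epsilon_{\rm cov}=\E\langle D^2g(U),\Gamma-\E\Gamma\rangle .
\end{equation}

\subsection{The Covariance Term}

Regard $x_i$ and $\Gamma$ as functions of the independent pairs $\zeta_j=(\omega_j,u_j)$. Let $\zeta'=(\omega',u')$ be an independent copy. Form $\tilde\zeta$ by independently keeping each $\zeta_j$ with probability $\rho$ and otherwise using $\zeta'_j$. Write $\Gamma_j(z)$ for $\Gamma(\tilde\zeta)$ with the $j$th coordinate replaced by $z$. Differentiating $\E\langle D^2g(U),\Gamma(\tilde\zeta)\rangle$ in $\rho$ gives
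\[
\epsilon_{\rm cov}=\int_0^1\sum_j\E\langle D^2g(U),\Gamma_j(\zeta_j)-\Gamma_j(\zeta_j')\rangle\,d\rho .
\]

In the $j$th term we may subtract $D^2g(U|_{u_j=0})$ from $D^2g(U)$. Indeed, it depends on neither $\zeta_j$ nor $\zeta'_j$, while exchanging these two changes the sign of the other factor. What remains is
\[
\int_0^{u_j}D^3g(U|_{u_j=v})[x_j,\cdot,\cdot]\,dv .
\]
Let $u''$ be a further independent copy of $u$. In the $j$th term, rename $u_j$ as $u_j''$ and rename $v$ as $u_j$. This is legitimate because neither $x_j$ nor the function $\Gamma_j$ depends on $u_j$. Put $\zeta_j^+=(\omega_j,u_j'')$ and $\zeta_j^-=\zeta'_j$. Since $\pi_s$ has density $q$ on $(0,1)$,
\begin{equation}\label{eq:cov}
\epsilon_{\rm cov}=\frac1q\int_0^1\E\sum_{j\in R}\one\{u_j<u_j''\}\,\big\langle\mathcal B[x_j,\cdot,\cdot],\Gamma_j(\zeta_j^+)-\Gamma_j(\zeta^-_j)\big\rangle\,d\rho .
\end{equation}
Every term now contains the same form $\mathcal B$.

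Let $y_i=x_i(\tilde\zeta)$. When the $j$th coordinate of $\tilde\zeta$ is replaced by $\zeta_j^\pm$, let $z_j^\pm$ be the new value of $y_j$, and let $A^\pm_{ij}$ be the change in $y_i$ for $i\ne j$. Set $A_{jj}^\pm=0$. Then
\[
\Gamma_j(\zeta_j^\pm)=(z_j^\pm)^{\otimes2}+\sum_{i\ne j}(y_i+A_{ij}^\pm)^{\otimes2}.
\]
The terms $y_i^{\otimes2}$ cancel in \eqref{eq:cov}. Three types of term remain:
\[
\mathcal B[x_j,z_j^\pm,z_j^\pm],\qquad\mathcal B[x_j,y_i,A^\pm_{ij}],\qquad\mathcal B[x_j,A_{ij}^\pm,A_{ij}^\pm].
\]
Theorem~\ref{thm:tri} bounds the sum of the first type, and also the sum in \eqref{eq:split}. Lemma~\ref{lem:tonge} bounds the second type. It also bounds the third: index the second family by pairs $(i,j)$, and use the array whose entry at $(j',(i,j))$ is $\one\{j=j'\}A_{ij}^\pm$.

Write $\nn{\cdot}_R$ for $\nn{\cdot}_2$ restricted to indices in $R$, or for an array to columns $j\in R$. Let $\mathcal F=\{x,z^+,z^-\}$. We have shown that
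\begin{equation}\label{eq:main}
|f'(s)|\le\frac Cq\int_0^1\E\Big[\max_{v\in\mathcal F}\nn{v}_\infty\max_{v\in\mathcal F}\nn{v}_R^2+\sum_\pm\nn{x}_R\nn{A^\pm}_R\big(\nn{y}_2+\nn{A^\pm}_2\big)\Big]d\rho .
\end{equation}

\subsection{Two Moment Bounds}

Let $\mathcal U$ be generated by $u,u',u''$ and the choices that define $\tilde\zeta$. It determines $R$ and is independent of $\Delta$ and $\Delta^{(2)}$. Call a seminorm \emph{solid} if it does not increase when entries are set to zero.

\begin{lemma}\label{lem:dom}
Condition on $\mathcal U$ and fix a solid seminorm. Its $L^3$ norm at each of $x,y,z^\pm$ is at most $2$ times its $L^3$ norm at $\Delta$. For arrays, its $L^3$ norm at $A^\pm$ is at most $8$ times its $L^3$ norm at $\Delta^{(2)}$.
\end{lemma}

\begin{proof}
Represent each $P_i$ in \eqref{eq:Wu} by a fresh copy of $\omega_i$, and each mixture by an independent coin. Let $\nabla_i^a\Phi(o)$ be the change in $\Phi(o)$ when $o_i$ is replaced by $a_i$. Each of the families is then a conditional expectation of a family
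\[
\big(\nabla_i^a\Phi(o)-\nabla_i^{a'}\Phi(o)\big)_i ,
\]
and each of the arrays is a conditional expectation of an array
\[
\big(\nabla_i^a\nabla_j^{a''}\Phi(o)-\nabla_i^{a'}\nabla_j^{a''}\Phi(o)\big)_{i\ne j}.
\]
Here $o_i,a_i,a_i',a_i''$ are selected, by $\mathcal U$ and the coins, from finitely many independent copies of $\omega_i$. By Jensen's inequality it suffices to treat these expressions with the coins fixed.

For each $i$, either $a_i$ is the same copy as $o_i$, in which case $\nabla_i^a\Phi(o)=0$, or the two are independent. So $(\nabla_i^a\Phi(o))_i$ has the law of $-\Delta$ with some entries set to zero. The same holds for $a'$, which gives the factor $2$.

For the arrays, let $J$ be a uniformly random subset of the indices. An array with zero diagonal equals $4$ times the average of its restrictions to $J\times J^c$. On such a restriction only $(a_i)_{i\in J}$ and $(a_j'')_{j\notin J}$ occur, and together they form a single replacement vector. The restriction of $(\nabla_i^a\nabla_j^{a''}\Phi(o))$ thus has the law of $\Delta^{(2)}$ with some entries set to zero. The same holds for $a'$, which gives the factor $8$.
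\end{proof}

Define the nondecreasing function $\ell\ge0$ on $(0,1]$ by
\[
\ell(q)^2=\frac{\log(3N)}{\log(e/q)}\,\one\{q\ge(3N)^{-4}\},\qquad\text{so that}\qquad\int_0^1\ell(q)^2\,\frac{dq}q=\Lambda .
\]

\begin{lemma}\label{lem:thin}
Every deterministic family or array $v$ satisfies $\|\nn{v}_R\|_3\le C\{q^{1/4}\nn{v}_2+\ell(q)\nn{v}_\infty\}$.
\end{lemma}

\begin{proof}
Normalize so that $\nn{v}_\infty=1$, and put $k=\nn{v}_2^2$. Then $\nn{v}_R^2=\max_\nu S_\nu$ with $S_\nu=\sum_{j\in R}c_{j\nu}$, where $0\le c_{j\nu}\le1$ and $\sum_jc_{j\nu}\le k$.

If $q<(3N)^{-4}$, then $\E\max_\nu S_\nu^{3/2}\le k^{1/2}Nqk\le q^{3/4}k^{3/2}$. Otherwise take $\lambda=1+\frac12\log(1/q)$. Then $\E e^{\lambda S_\nu}\le\exp(qe^\lambda k)=\exp(e\sqrt q\,k)$, and so
\[
\PP\big(\lambda\max_\nu S_\nu>e\sqrt q\,k+\log N+r\big)\le e^{-r}\qquad(r>0).
\]
Integrating this tail and using $\lambda\ge\frac12\log(e/q)$ proves the claim.
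\end{proof}

\subsection{Final Bound}

Put $r_\sa(q)=q^{1/4}\sa_2+\ell(q)\sa_\infty$ and $r_\sfb(q)=q^{1/4}\sfb_2+\ell(q)\sfb_\infty$. Apply H\"older's inequality and Lemma~\ref{lem:dom} to \eqref{eq:main}. Then apply Lemma~\ref{lem:thin} conditionally on $\Delta$ and $\Delta^{(2)}$. This gives
\[
|f'(s)|\le\frac Cq\big\{\sa_\infty r_\sa(q)^2+(\sa_2+\sfb_2)\,r_\sa(q)\,r_\sfb(q)\big\}.
\]
Since $q$ lies between $\min(s,1-s)$ and twice that number, and $r_\sa$ is nondecreasing,
\[
\int_0^1\frac{r_\sa(q(s))^2}{q(s)}\,ds\le2\int_0^1r_\sa(q)^2\,\frac{dq}q\le C\hat\sa^2 .
\]
The same holds for $r_\sfb$. Integrating $|f'|$ and using Cauchy--Schwarz proves Theorem~\ref{thm:general}. \qed

\appendix

\section{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

The constants $C$ and $c_1$ depend only on $\mu,L$ and may change from line to line. The constant $c$ of the theorem is chosen last. In particular $h\le\mu/(4L^2)$. Put
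\[
\gamma=\mu h/4,\qquad r=\mu/(2L),\qquad P=\alpha b/h .
\]
On the ball of radius $r$ we have $\langle v,\nabla F(\theta)v\rangle\le-\mu|v|^2/2$. Hence $|\theta+hF(\theta)|\le(1-\gamma)|\theta|$ there, and $\|I-h\Sigma\|\le1-\gamma$.

In case (a), let $\tau$ be the first $k$ with $|\theta_k|>r$. We have $\varepsilon^2\ge1/P$ and $\log P\le c/\kappa$. So any quantity bounded by $CP^Ce^{-c_1/\kappa}$ is at most $\varepsilon^2$ once $c$ is small. Call an event \emph{rare} if its probability has a bound of this form.

In case (b), every update map is a $(1-\gamma)$-contraction, so $|\theta_k|\le4L/\mu$. We set $\tau=\infty$.

\subsection{Confinement}

\begin{lemma}\label{lem:conf}
$\E[|\theta_k|^4;k\le\tau]\le C\varepsilon^4$ for every $k$. In case (a), the event $\{\tau\le\alpha\}$ is rare.
\end{lemma}

\begin{proof}
Following \citet{Pinelis}, use $\varphi(x)=\cosh(\lambda|x|)$, which satisfies $D^2\varphi(x)[v,v]\le\lambda^2|v|^2\varphi(x)$. For a centered random vector $V$, Taylor's formula gives
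\[
\E\varphi(x+V)\le\varphi(x)\big(1+\tfrac12\lambda^2\E|V|^2e^{\lambda|V|}\big).
\]
Let $\lambda^2h\varepsilon^2\le1$. Apply this inequality in turn to the $b$ centered gradient terms in \eqref{eq:sgld}, each of size at most $Ch/b$, and to the Gaussian term. On $\{k<\tau\}$ we get
\[
\E[\varphi(\theta_{k+1})\mid\theta_0,\dots,\theta_k]\le e^{C\lambda^2h\varepsilon^2}\cosh(\lambda(1-\gamma)|\theta_k|)\le e^{C\lambda^2h\varepsilon^2}\varphi(\theta_k)^{1-\gamma}.
\]
Jensen's inequality and induction give $\E[\varphi(\theta_k);k\le\tau]\le e^{C\lambda^2\varepsilon^2}$. The choice $\lambda=1/\varepsilon$ proves the first claim. For the second, use $\varepsilon^2\le\kappa$ and $h\le\kappa$, and let $\lambda$ be a small multiple of $1/\kappa$. Then $\PP(\tau=k)\le2e^{C\lambda^2\kappa-\lambda r}\le2e^{-c_1/\kappa}$.
\end{proof}

\subsection{Contraction of a Single Vector}

We follow one vector at a time, so neither commutativity nor matrix concentration is needed.

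\begin{lemma}\label{lem:contr}
Let $(\mathcal H_k)$ be a filtration, and let $Q_k$ be $\mathcal H_{k+1}$-measurable matrices with $\|Q_k\|\le L$. Suppose that $\langle v,\E[Q_k\mid\mathcal H_k]v\rangle\le-\mu|v|^2/2$ for all $v$. Let $v_l$ be $\mathcal H_l$-measurable, and let $v_{k+1}=(I+hQ_k)v_k$. With probability at least $1-e^{-c_1/h}$, we have $|v_k|\le e^{1-\gamma(k-l)}|v_l|$ for all $k\ge l$.
\end{lemma}

\begin{proof}
We may assume $v_l\ne0$. With $\hat v_k=v_k/|v_k|$,
\[
\log\frac{|v_{k+1}|}{|v_k|}\le h\langle\hat v_k,Q_k\hat v_k\rangle+\frac{h^2L^2}2\le-\frac{3\mu h}8+hN_k,
\]
where the $N_k$ are martingale differences bounded by $2L$. For $\lambda=\mu/(16L^2)$, Hoeffding's lemma shows that $\exp\{\lambda\sum_{j=l}^{k-1}(N_j-\mu/8)\}$ is a supermartingale. It ever exceeds $e^{\lambda/h}$ with probability at most $e^{-\lambda/h}$.
\end{proof}

\subsection{Resampling Differences}

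We now prove that
\begin{equation}\label{eq:YG}
d_M(Y,\mathcal G(Y))\le C\varepsilon .
\end{equation}

\emph{Case (a).} Write each $\xi_k$ as a sum of $J=\lceil b/h\rceil$ independent $N(0,I/J)$ vectors. The inputs are these pieces and the indices $I(k,j)$, at most $3P$ in total. Let $k_i$ be the step at which input $i$ is used. Put $s_i=h/b$ for an index, and $s_i=\sqrt{2h/\beta}\,|\omega_i-\omega_i'|$ for a Gaussian piece.

In the Gaussian case, $s_i^2$ has the law of $4h\chi_d^2/(\beta J)$. The events $\{\chi^2_d>d/h\}$ and $\{\chi^2_{dJ}>4dJ\}$ have probability at most $2e^{-c_1/h}$. So, outside a rare event,
\begin{equation}\label{eq:sizes}
\max_is_i\le\varepsilon^2,\qquad\max_k\sum_{i:k_i=k}s_i^2\le16h\varepsilon^2 .
\end{equation}
Let $\theta^i$ and $\theta^{ij}$ be the resampled trajectories. Each has the law of $\theta$. By Lemma~\ref{lem:conf}, outside a rare event they all stay in the ball of radius $r$ up to time $\alpha$. Let $\mathcal H_k$ be generated by both copies of the inputs used before step $k$.

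\emph{First differences.} The trajectories $\theta$ and $\theta^i$ agree up to time $k_i$, and differ by at most $4Ls_i$ at time $k_i+1$. Let $\hat F_k$ be the batch average in \eqref{eq:sgld}, and write $\bar Q_k(x,y)=\int_0^1\nabla\hat F_k(x+t(y-x))\,dt$. For $k>k_i$,
\[
\theta_{k+1}-\theta_{k+1}^i=(I+hQ_k)(\theta_k-\theta_k^i),\qquad Q_k=\bar Q_k(\theta_k,\theta_k^i).
\]
Redefine $Q_k=-\Sigma$ whenever one of the two points is outside the ball. Then Lemma~\ref{lem:contr} applies. Outside a rare event,
\begin{equation}\label{eq:first}
|\theta_k-\theta^i_k|\le Cs_ie^{-\gamma(k-k_i)}\one\{k>k_i\}\qquad\text{for all }i,k .
\end{equation}
By equality in law, the same holds for $|\theta_k^j-\theta^{ij}_k|$ for all $j\ne i$.

\emph{Second differences.} Let $k_i\le k_j$ and $V_k=\theta_k-\theta_k^i-\theta^j_k+\theta^{ij}_k$. Then $V_k=0$ for $k\le k_j$. For $l\ge k_j$, define the $\mathcal H_{l+1}$-measurable vector $e_l=V_{l+1}-(I+hQ_l)V_l$. The vector $e_{k_j}$ vanishes if $k_i=k_j$ or if input $j$ is Gaussian. Otherwise only one summand of the batch changes, so
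\[
|e_{k_j}|\le2Ls_j|\theta_{k_j}-\theta^i_{k_j}| .
\]
For $l>k_j$ all four trajectories use the same inputs, and
\[
e_l=h\{\bar Q_l(\theta_l,\theta_l^i)-\bar Q_l(\theta_l^j,\theta_l^{ij})\}(\theta_l^j-\theta_l^{ij}).
\]
By Assumption~\ref{as:2} and \eqref{eq:first}, $|e_l|\le Chs_is_je^{-\gamma(l-k_i)}e^{-\gamma(l-k_j)}$. Propagate each $e_l$ from time $l+1$ with Lemma~\ref{lem:contr}, and sum over $l$. Outside a rare event,
\begin{equation}\label{eq:second}
|V_k|\le Cs_is_je^{-\gamma(k-k_i)}\Big(1+h\sum_{l>k_j}e^{-\gamma(l-k_j)}\Big)\le Cs_is_je^{-\gamma(k-k_i)} .
\end{equation}

\emph{The four parameters.} Put $\bar s_i(k)=s_ie^{-\gamma(k-k_i)/2}\one\{k>k_i\}$. By \eqref{eq:first} and \eqref{eq:second}, the differences of $Y$ satisfy
\begin{equation}\label{eq:env}
|\Delta_i(k)|\le Cw\bar s_i(k),\qquad|\Delta_{ij}^{(2)}(k)|\le Cw\bar s_i(k)\bar s_j(k).
\end{equation}
By \eqref{eq:sizes}, $\bar s_i(k)\le\varepsilon^2$ and $\sum_i\bar s_i(k)^2\le C\varepsilon^2$. Assumption~\ref{as:3} bounds the $L^6$ norm of each of the four seminorms by $CP^C$. By H\"older's inequality, the rare event therefore adds at most $\varepsilon^2$ to each $L^3$ norm. Using singleton blocks and $w\le L/\varepsilon$, we conclude that
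\begin{equation}\label{eq:params}
\sa_2\le C,\qquad\sa_\infty\le C\varepsilon,\qquad\sfb_2\le C\varepsilon,\qquad\sfb_\infty\le C\varepsilon^2 .
\end{equation}
Here $N=\alpha+1$, so the hypothesis of (a) gives $\Lambda\le C/\kappa\le C/\varepsilon^2$. Theorem~\ref{thm:general} now yields \eqref{eq:YG}.

\emph{Case (b).} Here $s_i=\varepsilon^2$ and $\|I+hQ_k\|\le1-\gamma$. The computation above gives \eqref{eq:env} for all values of the inputs, with no exceptional event.

Group the $I(k,j)$ according to $j$ and the residue of $k$ modulo $\lceil1/h\rceil$, and treat each group as one input. There are at most $2/\varepsilon^2$ groups. Within a group, $\sum_i\bar s_i(k)\le C\varepsilon^2$ for every $k$. By telescoping \eqref{eq:env}, the grouped differences satisfy $\|\Delta_i\|\le C\varepsilon$ and $\|\Delta^{(2)}_{ij}\|\le C\varepsilon^3$. So \eqref{eq:params} holds with a single block. Theorem~\ref{thm:general} with $N=1$ gives \eqref{eq:YG} for every $\alpha$.

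\subsection{Identifying the Gaussian Process}

Only pointwise $L^2$ estimates remain. Let $\eta_0=0$ and
\[
\eta_{k+1}=(I-h\Sigma)\eta_k+\frac hb\sum_jF_{I(k,j)}(0)+\sqrt{2h/\beta}\,\xi_k .
\]
Then $\|\eta_k\|_2\le C\varepsilon$ and $\|\eta_k\|_6\le C$. On $\{\tau>\alpha\}$,
\[
\theta_k-\eta_k=h\sum_{l<k}(I-h\Sigma)^{k-1-l}\one\{l<\tau\}\big(F(\theta_l)+\Sigma\theta_l+M_l\big),
\]
where $M_l=\hat F_l(\theta_l)-\hat F_l(0)-F(\theta_l)$. For $l<\tau$ we have $|F(\theta_l)+\Sigma\theta_l|\le L|\theta_l|^2$, and $M_l$ is a martingale difference with conditional second moment at most $L^2|\theta_l|^2/b$. By Lemma~\ref{lem:conf}, the right side has $L^2$ norm at most $C\varepsilon^2+C\varepsilon\sqrt{h/b}\le C\varepsilon^2$. In case (a), the rare event $\{\tau\le\alpha\}$ adds at most $\varepsilon^2$, by Assumption~\ref{as:3} and H\"older's inequality. Hence
\begin{equation}\label{eq:lin}
\max_kw\|\theta_k-\eta_k\|_2\le C\varepsilon .
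\end{equation}

Put $S=(h\Omega/b+2I/\beta)^{1/2}$, so that $\|S\|_{\rm HS}\le C\varepsilon$. Realize $Z_t=wX_{\alpha ht}$, where $dX_s=-\Sigma X_s\,ds+S\,dB_s$ and $X_0=0$. The Gaussian version of $\eta$ is the Euler scheme
\[
\eta^G_{k+1}=(I-h\Sigma)\eta^G_k+S(B_{(k+1)h}-B_{kh}).
\]
For $0\le s\le h$, telescoping gives
\[
\|(I-h\Sigma)^l-e^{-(lh+s)\Sigma}\|\le Ch(1+lh)(1-\gamma)^l .
\]
It\^o's isometry then yields, uniformly in $k$ and $s\in[0,h]$,
\begin{equation}\label{eq:euler}
w\|\eta_k^G-X_{kh}\|_2\le Ch,\qquad w\|X_{kh+s}-X_{kh}\|_2\le C\sqrt h .
\end{equation}
All the rescaled processes have $|\cdot|_*\le C$. Apply Theorem~\ref{thm:gauss} to \eqref{eq:lin} and \eqref{eq:euler}, and add \eqref{eq:YG}. This proves both bounds. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

(i) Take $F_i(\theta)=\psi_i-\theta$ with $(\psi_1,\psi_2,\psi_3)=(2,-1,-1)$. The functional $g(x)=x(1)^3$ has finite norm, and $\E g(Z)=\E g(\mathcal Z)=0$. Third cumulants add, so for $\alpha\ge1/h$,
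\[
\E g(Y)=\frac{2w^3h^3}{b^2}\sum_{l<\alpha}(1-h)^{3l}\ge c\sqrt{h/b}.
\]

(ii) Take $F_1(\theta)=1$ and $F_2(\theta)=-1-2\theta$, so that $\Sigma=\Omega=1$. Expanding the sixth power gives
\[
\E[\theta_{k+1}^6\mid\theta_k]\le(1-6h)\theta_k^6+Ch^2(1+\theta_k^6).
\]
Thus Assumptions \ref{as:1}--\ref{as:3} hold with $\mu=1$ and $L=2$ for small $h$. Also $\theta_k\ge-1/2$ for all $k$. Put $\lambda=3/\sqrt h$ and
\[
g(x)=\lambda^{-3}\log\int_0^1e^{\lambda x(t)}\,dt .
\]
The $j$th derivative of $g$ is $\lambda^{j-3}$ times a joint cumulant under a probability measure on $[0,1]$. Hence $\|g\|_M\le C$. Since $\operatorname{Var}Z_t\le1/2$, Jensen's inequality gives $\lambda^3\E g(Z)\le9/(4h)$, and likewise for $\mathcal Z$.

We always have $\lambda^3g(Y)\ge-3/(2h)$. Let $j=\lfloor\log\alpha\rfloor$. The first $\alpha-1$ steps contain at least $\alpha/(2j)$ disjoint stretches of length $j$. Each uses only $F_1$ with probability $2^{-j}\ge\alpha^{-0.7}$. So, with probability at least $1/2$, some stretch does. At its end $\lambda Y\ge3j-3/(2h)$ on an interval of length $1/\alpha$, and then
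\[
\lambda^3g(Y)\ge3j-\log\alpha-\frac3{2h}\ge\log\alpha-\frac3{2h}.
\]
It follows that $\lambda^3\{\E g(Y)-\E g(Z)\}\ge\frac12\log\alpha-4/h\ge\frac14\log\alpha$, and the same holds for $\mathcal Z$. \qed

\end{document}
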